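# Pareto-Efficient Seat Allocation Rules That Are Nearly Immune to Coalition Control Are Nearly Weighted Plurality

Claude

*Autonomous unpublished manuscript*

## Abstract

When seats are proportional to first-place votes, a chair cannot help a coalition by adding opposition parties or by deleting coalition parties. Real parliaments depart from this rule through thresholds, whole seats and vote transfers. We ask whether a substantially different rule can keep the immunity approximately.

We consider all rules that allocate seats from the voters' strict rankings of the running parties, with no restriction on the rankings or on the number of parties. Suppose that such a rule gives no seats to Pareto-dominated parties, and that no coalition gains more than an $\varepsilon$ fraction of the seats when any number of opposition parties is added. We prove that the rule is then within total variation distance $O(\varepsilon)$ of one fixed weighted plurality rule, in every election. The constant is independent of the numbers of voters and parties, and the linear rate is optimal. This is a dimension-free stability version of the random dictatorship theorem of Pattanaik and Peleg.

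Consequently, for every $h$, an anonymous Pareto-efficient rule that fills $h$ whole seats from at least $2h$ voters lets some coalition gain $1/78$ of the house. We also show that coalitions are essential: stability fails when only the gains of single parties are bounded.

## 1 Introduction

In election control, a chair changes the structure of an election in order to change its result [3]. Barr, Hartman, Aumann and Kraus [1] brought this problem to parliaments, where the chair cares about the total share of a *coalition*. Under the plurality allocation rule, which divides seats in proportion to first-place votes, they found that two kinds of control never increase this share: adding opposition parties and deleting coalition parties. Such immunity protects against a chair of any computational power.

Their model allows fractional seats and has no electoral threshold, and they leave other rules for future work. Their subsequent paper shows that a threshold destroys the immunity [2]. A classical theorem of Pattanaik and Peleg [16] explains why it is so fragile: among Pareto-efficient rules, *exact* immunity essentially characterizes weighted plurality.

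A designer, however, does not need exact immunity. A rule under which the chair can move only a negligible fraction of the seats would do as well. One might hope to accept such a defect in exchange for a real change, for example by using lower preferences to transfer the votes of many tiny parties to a compromise party. The classical argument does not exclude this. It treats the parties one at a time, so its errors add up when there are many of them. We show that the exchange is nevertheless impossible.

| Assumption on a Pareto-efficient rule | Conclusion |
|---|---|
| No coalition gains more than $\varepsilon$ | Within $1114\varepsilon$ of a weighted plurality rule (T1) |
| The same, and the rule is anonymous | Within $71\varepsilon$ of plurality (T1) |
| Anonymous, at most $h$ parties seated, at least $2h$ voters | Worst-case coalition gain at least $1/78$ (T10) |
| No *single party* gains more than $\varepsilon$ | With enough voters, can be at distance $1-\varepsilon$ from every weighted plurality rule (T11) |

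*Table 1: Summary of results. Gains are fractions of the house obtained by adding any number of opposition parties. Rules see only the rankings of the running parties.*

**Contributions.** Our main result determines, up to absolute constants, the worst-case gain from these two kinds of control under every Pareto-efficient rule. It is the rule's distance from the weighted plurality rules. Rules that give a small total share to dominated parties are covered as well.

The main step is to show that the parties that nobody ranks first receive $O(\varepsilon)$ of the seats in total, however many parties run. We add a tree of new parties that leads from a compromise party to the voters' favorites. A labeling by paperfolding sequences lets us treat all inner nodes of even depth as *one party in a three-voter election*, and likewise those of odd depth. The argument therefore invokes approximate immunity only a constant number of times.

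We then derive the consequence for finite parliaments and thresholds, and show that the single-party analogue of the main theorem is false.

**Organization.** Section 2 gives the definitions and states the main theorem. Section 3 develops the tools. Section 4 proves the theorem and its consequences. Section 5 treats single parties, and Section 6 lists open questions.

### 1.1 Related Work

We study the two control problems that are immune under plurality in [1], called CC-AOP and CC-DCP there. We measure how much control can achieve, over all rules.

**Exact Immunity.** An allocation rule is formally a probabilistic voting rule, and immunity is the axiom of *regularity*. Pattanaik and Peleg [16] showed that regularity, independence of irrelevant alternatives and ex post Pareto efficiency force weighted random dictatorship when there are enough alternatives; see also [15]. Weighted random dictatorship is our weighted plurality. Their result is the closest to ours, and the case $\varepsilon=0$ of Theorem 1 is their theorem for an infinite pool of alternatives. Section 3.1 repeats classical arguments from this literature [4, 13, 16] with error terms.

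**Quantitative Characterizations.** Quantitative versions of Arrow's theorem bound the probability of a paradox under random preferences [10, 14]. Quantitative versions of Gibbard's random dictatorship theorem [9] appear in [6, 12]; they concern strategic voting over a fixed set of alternatives. We know of no earlier stability theorem for the Pattanaik–Peleg characterization that is uniform in the number of alternatives.

**Spoilers and Thresholds.** Boratyn et al. [5] compare the susceptibility of particular party systems to spoilers. Delemazure et al. [8] use rankings to reallocate votes that fall below a threshold. Theorem 10 limits the protection from control that any anonymous Pareto-efficient rule with a threshold can offer.

**Tools.** Paperfolding sequences are classical [7]. The only external theorem we use is that of Kalton and Roberts [11], and it is needed only for non-anonymous rules.

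## 2 Model and Definitions

Fix a set $V$ of $n\ge1$ voters and a countably infinite pool $P$ of potential parties. An *election* $E$ consists of a finite nonempty set $R\subset P$ of running parties and a strict order on $R$ for each voter. For nonempty $A\subseteq R$, we write $E|_A$ for the restriction of $E$ to $A$.

The *supporters* of a coalition $C\subseteq R$, denoted $S(E,C)$, are the voters whose top party is in $C$. A party is *dominated* if some other running party is ranked above it by all voters.

**Allocation Rule.** A rule $f$ assigns to every election $E$ nonnegative shares $f(E,p)$, $p\in R$, that sum to one. We write $f(E,C)=\sum_{p\in C}f(E,p)$. A rule may use the entire rankings of the running parties, but it has no information about parties that do not run. It is *anonymous* if permuting the voters does not affect it, and *neutral* if it commutes with renaming the parties. We assume neither property unless stated.

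**Weighted Plurality.** For a probability distribution $w$ on $V$, weighted plurality gives coalition $C$ the share $w(S(E,C))$. Plurality is the case of equal weights. The worst-case total variation distance of $f$ from this family is
$$\operatorname{dist}(f)=\min_w\ \sup_{E,\,C}\ \bigl|f(E,C)-w(S(E,C))\bigr|.$$
The same weights must serve for all elections.

**Definition 1 (Gain).** The gain from adding opposition parties is
$$\operatorname{gain}(f)=\sup\bigl\{f(E,C)-f(E|_A,C)\bigr\},$$
where the supremum is over all elections $E$ and all $C\subseteq A\subseteq R$ with $A\neq\emptyset$.

Deleting coalition parties leads to the same quantity. Indeed, $f(E,C)-f(E|_A,C)$ is also what the coalition $R\setminus C$ gains when its members in $R\setminus A$ are deleted.

The rule that splits the seats equally among all running parties has zero gain, so some respect for the ballots is needed.

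**Definition 2 (Waste and Defect).** The *waste* of $f$ is the supremum, over all elections, of the total share of the dominated parties. The rule is *Pareto-efficient* if its waste is zero. The *defect* of $f$ is the maximum of its gain and its waste.

**Theorem 1.** *Let $f$ be an allocation rule with defect $\varepsilon$. Then*
$$\varepsilon/2\ \le\ \operatorname{dist}(f)\ \le\ 1114\,\varepsilon .$$
*If $f$ is anonymous, then for every election $E$ and coalition $C$,*
$$\Bigl|f(E,C)-\frac{|S(E,C)|}{n}\Bigr|\le 71\,\varepsilon .$$

We have not tried to optimize the constants.

## 3 Technical Lemmas

In Sections 3 and 4, $f$ is a rule with defect at most $\varepsilon$. The set of voters is arbitrary, so the lemmas also apply to auxiliary rules with other voters.

### 3.1 Two and Three Parties

For distinct $y,z\in P$ and $S\subseteq V$, let $\alpha_{yz}(S)$ be the share of $y$ in the election on $\{y,z\}$ in which exactly the voters of $S$ prefer $y$. Thus
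$$\alpha_{yz}(S)+\alpha_{zy}(V\setminus S)=1. \tag{1}$$
The first lemma says that a party does almost as well as its supporters would do in a two-party election.

**Lemma 2.** *Let $E$ be an election on $R$, let $p\in R$ have supporter set $S$, and let $y,z\notin R$ be distinct. Then $f(E,p)\ge\alpha_{yz}(S)-3\varepsilon$.*

*Proof.* Extend $E$ to an election $U$ on $R\cup\{y,z\}$. Voters in $S$ insert $y\succ z$ immediately below $p$. All other voters put $z$ first and $y$ last. In $U$, party $p$ dominates $y$, and $z$ dominates every party of $R\setminus\{p\}$. Hence $f(U,p)+f(U,z)\ge1-\varepsilon$.

Restricting to $R$ gives $f(U,p)\le f(E,p)+\varepsilon$. Restricting to $\{y,z\}$ gives $f(U,z)\le1-\alpha_{yz}(S)+\varepsilon$. The three inequalities imply the claim. ∎

The next two lemmas use a Condorcet cycle. Let $S_1,S_2,S_3$ partition $V$, with empty parts allowed, and read indices modulo 3. Let $Z$ be the election on three parties in which the voters of $S_i$ rank $x_i\succ x_{i+1}\succ x_{i+2}$. Exactly the voters of $S_i$ prefer $x_i$ to $x_{i-1}$, so
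$$f(Z,x_i)\le\alpha_{x_ix_{i-1}}(S_i)+\varepsilon. \tag{2}$$

**Lemma 3.** *If every voter in $E$ ranks one of three running parties $a_1,a_2,a_3$ first, then the other parties have total share at most $12\varepsilon$.*

*Proof.* Let $S_i$ be the supporters of $a_i$, and form $Z$ from parties that do not run in $E$. Lemma 2 and (2) give $f(E,a_i)\ge f(Z,x_i)-4\varepsilon$. Sum over $i$. ∎

From now on, fix two parties $y,z$ and write $\alpha=\alpha_{yz}$. The bound on waste gives $\alpha(\emptyset)\le\varepsilon$ and $\alpha(V)\ge1-\varepsilon$. For any four distinct parties $p,q,p',q'$, applying Lemma 2 to each of the two-party elections gives
$$|\alpha_{pq}(S)-\alpha_{p'q'}(S)|\le3\varepsilon. \tag{3}$$

**Lemma 4.** *For disjoint $S_1,S_2\subseteq V$,*
$$|\alpha(S_1)+\alpha(S_2)-\alpha(S_1\cup S_2)|\le12\varepsilon.$$

*Proof.* Let $S_3$ contain the remaining voters, and form $Z$ from parties other than $y,z$. Let $\alpha'$ be either $\alpha_{yz}$ or $\alpha_{zy}$. Lemma 2 gives $f(Z,x_i)\ge\alpha'(S_i)-3\varepsilon$, while (2) and (3) give $f(Z,x_i)\le\alpha'(S_i)+4\varepsilon$. Therefore $\alpha_{yz}(S_1)+\alpha_{yz}(S_2)+\alpha_{zy}(S_3)$ is within $12\varepsilon$ of $1$. Now use (1). ∎

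### 3.2 Treating a Coalition as One Party

We next apply Lemma 3 to many parties simultaneously, without multiplying the error.

Let $\Sigma=\{-1,0,+1\}$. Let $X$ be a finite nonempty set of parties with a fixed order. Suppose each $x\in X$ has three *copies* $x^\sigma$, $\sigma\in\Sigma$, and that all $4|X|$ parties are distinct. For $Y\subseteq X$, write $Y^\sigma=\{x^\sigma:x\in Y\}$.

A voter ranks these parties *in tiers* if her order on them has the following form. The set $X$ is partitioned into tiers, and each tier has a label in $\Sigma$. The tiers, each together with its copies, appear one after another. A tier $Y$ with label $\sigma$ appears as
$$Y^{\sigma}\ \succ\ Y\ \succ\ Y^{\sigma'}\ \succ\ Y^{\sigma''},$$
where $\sigma'<\sigma''$ are the other two labels. Each of these four blocks follows the fixed order of $X$. The partition, the order of the tiers and the labels may all depend on the voter.

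**Lemma 5.** *Let $U$ be an election that contains $X$ and its copies. If every voter ranks these parties in tiers, then $f(U,X)\le13\varepsilon$.*

*Proof.* We construct a rule $g$ whose three voters are the elements of $\Sigma$.

Choose four distinct parties $c$ and $a_\sigma$, $\sigma\in\Sigma$. Since $P$ is countably infinite, we can identify $X\times P$ with a subset of $P$ so that $(x,c)=x$ and $(x,a_\sigma)=x^\sigma$.

Let $Q$ be an election with voters $\Sigma$ and running parties $B$. Define an election $L(Q)$ with voters $V$ and running parties $X\times B$. Voter $v$ sorts the pairs $(x,b)$ lexicographically:

1. by the position of her tier that contains $x$;
2. within a tier labeled $\sigma$, by the position of $b$ in the order of voter $\sigma$ in $Q$;
3. by the position of $x$ in the fixed order of $X$.

Set $g(Q,b)=f(L(Q),X\times\{b\})$. This is an allocation rule.

For nonempty $A\subseteq B$ we have $L(Q|_A)=L(Q)|_{X\times A}$. A gain for $C$ under $g$ is therefore the same gain for $X\times C$ under $f$. Moreover, if $b'$ dominates $b$ in $Q$, then $(x,b')$ dominates $(x,b)$ in $L(Q)$ for every $x$. Hence $g$ has defect at most $\varepsilon$.

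Now let $Q$ be the election in which voter $\sigma$ ranks $a_\sigma\succ c\succ a_{\sigma'}\succ a_{\sigma''}$. Lemma 3, applied to $g$, gives $f(L(Q),X)=g(Q,c)\le12\varepsilon$. The election $L(Q)$ is exactly the restriction of $U$ to $X$ and its copies. Adding the remaining parties of $U$ raises the share of $X$ by at most $\varepsilon$. ∎

### 3.3 The Paperfolding Tree

We need a tree in which each voter wants to move toward her own leaf. At every node, her direction must be determined by one of three labels. To fit Lemma 5, she must use the same label at all nodes that are equally far from her leaf.

Let $d\ge1$ and $H=2^d$. A *code* is a vector $b=(b_0,\dots,b_{d-1})\in\{-1,+1\}^d$. For each code, take a path whose nodes have depths $1,\dots,H$. Identify the nodes of depth $i$ on two paths if their codes agree in every coordinate $s$ with $2^s<i$.

The result is a tree with at most $4^d$ nodes. Its root has depth $1$, and it has one leaf $\ell_b$ of depth $H$ for each code. If $b$ and $b'$ first differ in coordinate $t$, their paths share exactly the nodes of depth at most $2^t$. Nodes of depth less than $H$ are *inner*.

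The *score* of node $x$ for code $b$ is
$$u_b(x)=H-(\text{the number of edges between }x\text{ and }\ell_b).$$
The *label* of an integer $u<H$ for code $b$ is
$$\lambda_b(u)=\begin{cases}0&\text{if }u\le0,\\ (-1)^j\,b_s&\text{if }u=2^s(2j+1)\text{ with }s,j\ge0.\end{cases}$$
On the positive integers, this is the paperfolding sequence with folding instructions $b$.

**Lemma 6.** *The tree has the following properties.*

*(a) The root has score $1$ for every code, and $u_b(\ell_{b'})\le0$ whenever $b\ne b'$.*

*(b) Every score of a node has the same parity as its depth.*

*(c) For every inner node $x$ and every $\sigma\in\Sigma$, there is a node $x'$ such that $u_b(x')\ge u_b(x)-1$ for all $b$, and $u_b(x')=u_b(x)+1$ for all $b$ with $\lambda_b(u_b(x))=\sigma$.*

*Proof.* A node of depth $i$ on the path of $b$ has score $i$ for $b$. If the route from the root to the node instead leaves that path at depth $2^t$, its score is $2^{t+1}-i$. Since $0\le t\le d-1$, this proves (a) and (b).

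For (c), each code $b$ *points* from $x$ to the neighbor that is closer to $\ell_b$. We claim that codes $b,b'$ pointing to different neighbors have different labels at $x$.

Let $t$ be the first coordinate in which they differ, and put $u=u_b(x)$ and $u'=u_{b'}(x)$. The node $x$ lies on the path between $\ell_b$ and $\ell_{b'}$, which has $2(H-2^t)$ edges. Hence
$$u+u'=2^{t+1}.$$
There are three cases.

- One score is at most $0$. The other is then positive, so exactly one label is $0$.
- Both scores equal $2^t$. The labels are $b_t$ and $b'_t$, which differ.
- The scores are positive and unequal. Then $u=2^s(2j+1)$ and $u'=2^s(2j'+1)$ for the same $s<t$. The sum $j+j'=2^{t-s}-1$ is odd, and $b_s=b'_s$. Thus the labels have opposite signs.

It follows that all codes with label $\sigma$ at $x$ point to the same neighbor. Let $x'$ be that neighbor, or any neighbor if there is no such code. Moving to $x'$ raises the scores for these codes by one, and lowers no score by more than one. ∎

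## 4 Control for Coalitions

Theorem 7 bounds the share of the parties that have no supporters. Lemma 8 deduces that a coalition's share is almost determined by its supporters, which yields Theorem 1. Theorem 10 applies these results to whole seats and thresholds.

### 4.1 Parties Without Supporters

**Theorem 7.** *If $f$ has defect at most $\varepsilon$, then in every election the parties that no voter ranks first have total share at most $28\varepsilon$.*

*Proof.* Let $E$ be an election on $R$, and let $W\subset R$ be the set of parties without supporters.

**Construction.** Take the least $d\ge1$ with $2^d\ge|R|$, and assign distinct codes to the parties of $R$. Each voter $v$ inherits the code of her top party; write $u_v$ and $\lambda_v$ for its scores and labels.

Add a new party for every node of the tree. For every inner node $x$, also add three copies $x^\sigma$. In the resulting election $U$, voter $v$ ranks the parties by decreasing value, as follows.

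| Party | Value for $v$ |
|---|---|
| her top party in $E$ | $+\infty$ |
| any other party of $R$ | $1/4$ |
| a node $x$ | $u_v(x)$ |
| a copy $x^\sigma$ with $\sigma=\lambda_v(u_v(x))$ | $u_v(x)+1/2$ |
| any other copy $x^\sigma$ | $u_v(x)-5/4$ |

The finite values in different rows have different fractional parts, so ties occur only within a row. Break ties in $R$ as in $E$. Break ties among nodes by a fixed order of the nodes. Break ties among copies first by increasing $\sigma$, and then by that same order. Then $U|_R=E$.

**Dominated Parties.** The following parties are dominated in $U$.

- *Every party of $W$.* It has value $1/4$ for all voters, whereas the root has value $1$.
- *Every leaf.* Suppose its code belongs to $p\in R$. The supporters of $p$ rank $p$ first. By Lemma 6(a), every other voter gives the leaf a value of at most $0$, which is less than $1/4$. So $p$ dominates the leaf. A leaf with an unused code is dominated by every party of $R$.
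- *Every copy $x^\sigma$.* Take $x'$ from Lemma 6(c). A voter who values the copy at $u_v(x)+1/2$ values $x'$ at $u_v(x)+1$. Every other voter values the copy at $u_v(x)-5/4$, and values $x'$ at $u_v(x)-1$ or more.

Together, these parties have share at most $\varepsilon$ in $U$.

**Inner Nodes.** Let $X$ consist of the inner nodes whose depth has a given parity, and suppose that $X\ne\emptyset$. For voter $v$, partition $X$ into tiers of equal score, and give the tier of score $u$ the label $\lambda_v(u)$.

This tier and its copies have values in $[u-5/4,\,u+1/2]$. By Lemma 6(b), distinct scores in $X$ differ by at least $2$, so these intervals are disjoint. Within each interval, the values and the tie-breaking give exactly the order required in Section 3.2. Lemma 5 therefore gives $f(U,X)\le13\varepsilon$.

**Conclusion.** There are two parities, so the inner nodes have total share at most $26\varepsilon$. The only parties not yet counted are those of $R\setminus W$. Hence $f(U,R\setminus W)\ge1-27\varepsilon$. Since $U|_R=E$, we get $f(E,R\setminus W)\ge1-28\varepsilon$. ∎

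### 4.2 Arbitrary Coalitions

**Lemma 8.** *For every election $E$ and coalition $C$,*
$$|f(E,C)-\alpha(S(E,C))|\le33\varepsilon.$$

*Proof.* Put $S=S(E,C)$, and choose distinct $y',z'\notin R\cup\{y,z\}$. Extend $E$ to an election $U$ as follows. Voters in $S$ insert $y'\succ z'$ immediately below their top party. All other voters put $z'$ first and $y'$ last.

Every top party in $U$ belongs to $C\cup\{z'\}$. Theorem 7 and the restrictions to $R$ and to $\{y',z'\}$ give
$$1-28\varepsilon\ \le\ f(U,C)+f(U,z')\ \le\ f(E,C)+1-\alpha_{y'z'}(S)+2\varepsilon.$$
Thus $f(E,C)\ge\alpha_{y'z'}(S)-30\varepsilon$.

Apply the same argument to $R\setminus C$, with $y'$ and $z'$ exchanged. By (1), it gives $f(E,C)\le\alpha_{y'z'}(S)+30\varepsilon$. Inequality (3) completes the proof. ∎

It remains to approximate $\alpha$ by a distribution on the voters. We use the following result.

**Kalton–Roberts Theorem [11].** *Let $V$ be finite, and let $F:2^V\to\mathbb R$ satisfy $F(\emptyset)=0$ and $|F(S)+F(T)-F(S\cup T)|\le\Delta$ for all disjoint $S,T$. Then there is an additive $\mu:2^V\to\mathbb R$ with $|F(S)-\mu(S)|\le45\Delta$ for all $S$.*

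*Proof of Theorem 1.*

**Lower Bound.** Weighted plurality has zero gain, because adding opposition parties can only shrink a coalition's supporter set. It has zero waste, because dominated parties have no supporters. Hence the gain of $f$ is at most $2\operatorname{dist}(f)$, and its waste is at most $\operatorname{dist}(f)$.

**Upper Bound.** Since $\operatorname{dist}(f)\le1$, we may assume $\varepsilon<1/1114$. Put $\kappa=540\varepsilon$. Let $F$ agree with $\alpha$, except that $F(\emptyset)=0$. By Lemma 4 and the Kalton–Roberts theorem, some additive $\mu$ is within $\kappa$ of $F$ on all sets.

Write $\mu=\mu^+-\mu^-$ for its positive and negative parts, and let $a=\mu^+(V)$. Since $0\le F\le1$ and $F(V)\ge1-\varepsilon$,
$$a\le1+\kappa,\qquad\mu^-(V)\le\kappa,\qquad a\ge\mu(V)\ge1-\varepsilon-\kappa>0.$$
Let $w=\mu^+/a$, a probability distribution. For every $S$,
$$w(S)-\mu(S)=(1-a)\,w(S)+\mu^-(S).$$
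If $a\ge1$, this lies in $[-\kappa,\kappa]$. If $a<1$, it lies between $0$ and $1-\mu(V)\le\kappa+\varepsilon$.

Consequently $|w(S)-\alpha(S)|\le2\kappa+\varepsilon=1081\varepsilon$ for nonempty $S$. The bound also holds for $S=\emptyset$, since $\alpha(\emptyset)\le\varepsilon$. Lemma 8 now gives $\operatorname{dist}(f)\le1114\varepsilon$.

**Anonymous Rules.** Here $\alpha(S)=|S|/n+\psi(|S|)$ for some function $\psi$ on $\{0,\dots,n\}$, with $|\psi(n)|\le\varepsilon$. Let $M=\max_s|\psi(s)|$.

For $s\le n/2$, Lemma 4 applied to two disjoint sets of size $s$ gives $|\psi(s)|\le M/2+6\varepsilon$. For $s>n/2$, the same lemma applied to a set and its complement gives
$$|\psi(s)|\le|\psi(n-s)|+13\varepsilon\le M/2+19\varepsilon.$$
Hence $M\le38\varepsilon$, and Lemma 8 gives the bound $71\varepsilon$. ∎

**Size of the Elections.** To bound the shares in an election with $m$ parties, the proofs evaluate $f$ only on elections with $O(m^2)$ parties. Indeed, the tree used for Lemma 8 has at most $4(m+2)^2$ nodes, and the rule $g$ of Lemma 5 is evaluated on at most six parties. Thus the upper bounds for elections with at most $m$ parties require the defect bound only on elections with $O(m^2)$ parties.

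### 4.3 Whole Seats and Thresholds

First, we show that a coalition gains little from *any* change that brings it no new supporter. This includes splitting one of its parties into adjacently ranked clones, unifying such clones, and strategic voting by its own supporters.

**Corollary 9.** *If $f$ has defect at most $\varepsilon$ and $S(E,C)\subseteq S(E',C')$, then $f(E,C)\le f(E',C')+78\varepsilon$.*

*Proof.* For $S\subseteq S'$, Lemma 4 and $\alpha(S'\setminus S)\ge0$ give $\alpha(S)\le\alpha(S')+12\varepsilon$. Apply Lemma 8 to both elections. ∎

A rule *seats at most $h$ parties* if at most $h$ parties have a positive share in each election. This holds for every rule that fills $h$ whole seats. It also holds for every rule under which each represented party holds at least a $1/h$ fraction of the seats.

**Theorem 10.** *Let $f$ have defect $\varepsilon$ and seat at most $h$ parties.*

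*(a) There is a fixed set of at most $h$ voters whose top parties have total share at least $1-78\varepsilon$ in every election.*

*(b) If $f$ is anonymous and $n\ge2h$, then $\varepsilon\ge1/78$. This holds even if the defect is measured only on elections with $O(h^2)$ parties.*

*Proof.* For (a), take an election $E$ in which all voters have different top parties. Let $C$ be the set of seated parties, and let $D=S(E,C)$. Then $|D|\le h$ and $f(E,C)=1$. In any election $E'$, let $C'$ consist of the top parties of the voters in $D$. Since $D\subseteq S(E',C')$, Corollary 9 gives $f(E',C')\ge1-78\varepsilon$.

For (b), take an election $E$ with $\min\{n,4h\}$ parties, with the first-place votes divided as evenly as possible. Each party has at most $n/(2h)$ supporters. So the set $C$ of seated parties has at most $n/2$ supporters, and $R\setminus C$ has at least as many.

We can therefore permute the voters to obtain an election $E'$ with $S(E,C)\subseteq S(E',R\setminus C)$. By anonymity, $f(E',R\setminus C)=0$. Corollary 9 gives $1\le78\varepsilon$. The last assertion follows from the bound on the size of the elections. ∎

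The outcome in (a) does occur: letting each of $h$ fixed voters fill one seat gives defect zero. The bound in (b) does not decrease with the size of the house. By contrast, on elections with at most $m$ parties, rounding the plurality shares to $h$ seats by largest remainders has gain at most $2m/h$. Thus the number of parties in (b) must grow with $h$.

## 5 Control for a Single Party

A rule is exactly immune for all coalitions if and only if it is exactly immune for each party. Theorem 11 shows that the approximate notions are very different.

**Theorem 11.** *For all integers $k\ge2$ and $n\ge k^2$, there is an anonymous, neutral, Pareto-efficient rule $f$ for $n$ voters with the following properties.*

*(a) Adding any number of parties raises the share of an existing party by at most $2/k$.*

*(b) In some election, a party without supporters has share at least $1-2/k$. In particular, $\operatorname{dist}(f)\ge1-2/k$.*

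*Proof.* Let $\beta(E,p)$ be the smallest plurality share of $p$ in an election $E|_A$ with $p\in A\subseteq R$ and $|A|\le k+1$. Adding parties cannot increase $\beta(E,p)$. If $p$ is dominated, then $\beta(E,p)=0$.

The values of $\beta$ on any set $A$ of at most $k+1$ parties sum to at most one, as can be seen by restricting to $A$. So at most $k$ parties have $\beta(E,p)>1/k$, and the numbers
$$\gamma(p)=\max\{\beta(E,p)-1/k,\ 0\},\qquad p\in R,$$
sum to at most one.

**The Rule.** Let $N$ be the set of undominated parties. If $|N|\le k$, use plurality. Otherwise, give each party $p$ the share $\gamma(p)$, and divide the remainder equally among $N$. This rule is anonymous, neutral and Pareto-efficient.

In the first case $f(E,p)=\beta(E,p)$. Indeed, restriction never lowers a plurality share, and restriction to $N\cup\{p\}$ preserves every voter's top party. In the second case, each party receives less than $1/k$ from the remainder. In both cases,
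$$|f(E,p)-\beta(E,p)|\le1/k .$$
Together with the monotonicity of $\beta$, this proves (a).

For (b), let every voter rank a different party first, and let all voters rank one further party $c$ second. Against any $k$ rivals, $c$ loses at most $k$ voters. Hence $f(E,c)\ge1-k/n-1/k\ge1-2/k$. ∎

Under this rule, a coalition of $s$ parties gains at most $2s/k$. Theorem 1 therefore fails if the gain is measured only on coalitions of any fixed size.

## 6 Conclusion and Future Work

For Pareto-efficient rules on unrestricted rankings of the running parties, the worst-case gain from adding opposition parties is within constant factors of the distance from weighted plurality. Several questions remain.

**Weaker Efficiency.** Our proof uses a bound on the total share of all dominated parties. Is it enough to assume that a party ranked first by everyone receives all the seats?

**Restricted Preferences.** The constructions use general rankings, and the bounds are worst-case. Which rules are nearly immune on the symmetric single-peaked domain of [1], or under natural distributions of preferences?

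**Smaller Elections and Constants.** Can the $O(m^2)$ parties be reduced to $O(m)$ while keeping an absolute constant? The best constants in Theorems 1 and 10 are also open.
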